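# Penalized Best Response under All-Pairs Traffic: Asymptotically Tight Guarantees for Polynomial Latencies and Unrestricted Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

The penalized best-response algorithm for single-path routing has approximation ratio $(2^{1/(d+1)}-1)^{-(d+1)}$ when latencies are polynomials of degree $d$ with non-negative coefficients. We ask what this ratio becomes when every node sends traffic to every other node and flows may use any path. Let $n$ be the number of nodes, and let $\Delta$ be the maximum out-degree plus the maximum in-degree. For equal demands, we prove that every equilibrium is within a factor $(1+d\Delta/n)^{d+1}$ of the optimal *multi-path* routing, however heterogeneous the latencies are. The first-order term $d(d+1)\Delta/n$ is best possible, including its constant. More generally, for $\eta\le1$, the $(d+1)$-th root of the worst ratio over networks with $\Delta/n\le\eta$ is $(1+O(\eta))\psi$, uniformly in $d$, where $\psi\ln\psi=d\eta$. The upper bounds extend to unequal demands through a parameter that does not depend on the latencies, and they are approached geometrically fast under random updates. We also obtain a bicriteria guarantee for M/M/1 links at equilibria that stay away from saturation.

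**Keywords:** best response; single-path routing; all-pairs traffic; local search; approximation ratio

## 1 Introduction

In the non-linear single-path routing problem, each traffic demand must be assigned one path so as to minimize the total delay in a network. Brun, Prabhu and Vallet [3] solve it approximately by letting the flows reroute themselves one at a time, each paying for its own delay and for the delay it inflicts on the others. This *penalized best-response algorithm* always converges. For polynomial latencies of degree $d$, its approximation ratio is exactly $(2^{1/(d+1)}-1)^{-(d+1)}$, which is about $5.83$ for $d=1$ and $780$ for $d=3$.

The errors measured in [3] are far smaller, and they follow a pattern. With a quadratic objective and six candidate paths, the average error is 7.17% on a dense network with 11 nodes and 84 links, and below 0.4% on the seven other networks. The authors conjecture that bad performance requires very uneven latencies and demands, and they leave open how to recognize instances whose ratio is below a given value.

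The test instances differ from the worst-case instance in another respect: they have a demand between *every* pair of nodes. This paper asks whether that feature, together with a free choice of paths, forces all equilibria to be good.

Counting flows does not settle the question. A sparse network with all-pairs traffic carries many flows on an average link. But the latencies are arbitrary, so the cost could be concentrated on a few expensive links with one flow each, as in the lower bound of [3]. We rule this out with the triangle inequality. If it is expensive to go from one end of a link to the other, then for every third node it is expensive to go there from the first end, or to come back to the second. All of these trips are made by actual flows.

This observation leads to a parameter $\eta$, the *granularity*, which depends only on the graph and the demands. For equal all-pairs demands it is at most $\Delta/n$. When all paths are allowed, latencies are polynomials of degree $d\geq1$ with non-negative coefficients, and $\eta\le 1$, we prove that the worst approximation ratio $\rho_d(\eta)$ satisfies

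$$1+\frac{d(d+1)\eta}{1+\eta}\le\rho_d(\eta)\le(1+d\eta)^{d+1},\qquad \frac{\psi-2\eta}{1+\eta}\le\rho_d(\eta)^{1/(d+1)}\le\psi+2\eta, \tag{1}$$

where $\psi\ge1$ solves $\psi\ln\psi=d\eta$. The upper bounds hold even against the multi-path optimum. The lower bounds hold already for equal all-pairs demands with $\Delta/n\le\eta$. In particular, no homogeneity of the latencies is needed for near-optimality.

The closest earlier idea is due to Fratta, Gerla and Kleinrock [6], who proposed a single-path version of their flow deviation method for "large and balanced" networks. They justify it by estimating the share of one flow in an average link, which does not give a worst-case ratio. Our result can be read as a worst-case form of their principle, and we show that this form needs the maximum degree rather than the average degree.

Marginal-cost tolls are known to become optimal when the number of players grows on a fixed network [9], and limit theorems for games with many small players appear in [4, 5, 16]. Here the network grows with the number of flows, each origin-destination pair may have a single flow, and the latencies may be chosen adversarially for each $n$.

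For general instances, the quality of local optima is studied in [2, 3]. Equal demands alone still leave ratios $3$, $13$ and $57.36$ for $d=1,2,3$ [10]. The best general approximation factor is the Bell number $B_{d+1}$, up to an arbitrarily small error [8], and improving on it is NP-hard for congestion games [11]. To our knowledge, no guarantee tending to 1 uniformly over the latencies was known for all-pairs traffic, either for an algorithm or for the gap between the single-path and multi-path optima.

Section 2 states the problem and defines the granularity, and Section 3 recalls the algorithm. Section 4 proves the bounds (1), a convergence rate and the M/M/1 guarantee. Section 5 compares the bounds with earlier ones and examines the assumptions. Section 6 concludes.

## 2 Problem Statement

Let $G=(V,E)$ be a strongly connected directed graph without loops, with $n$ nodes. We write $\Delta$ for its maximum out-degree plus its maximum in-degree. Flow $k\in\{1,\dots,K\}$ has origin $s_k$, destination $t_k\neq s_k$ and demand $\lambda_k>0$, and we set $\Lambda=\max_k\lambda_k$. **Unless stated otherwise, flow $k$ may use any simple path from $s_k$ to $t_k$.** The traffic is *uniform* if there is exactly one flow, of demand 1, for each ordered pair of distinct nodes.

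Link $e$ has latency $\ell_e$ and cost $C_e(x)=x\ell_e(x)$. We say that the latencies *have degree $d$* if they are polynomials of degree at most $d$ with non-negative coefficients, where $d\ge1$. As in [3], zero latencies are allowed. A routing $\boldsymbol\pi=(\pi_k)_k$ puts the load $y_e=\sum_{k:\,e\in\pi_k}\lambda_k$ on link $e$ and costs

$$F(\boldsymbol\pi)=\sum_{e\in E}C_e(y_e).$$

Let $F^*$ be the minimum of $F$. Let $F_{\rm mp}(M)$ be the minimum cost of routing the demands $M\lambda_k$ when they may be split over several paths. This quantity is non-decreasing in $M$. For latencies of degree $d$ and $M\ge1$, scaling a multi-path routing gives

$$F_{\rm mp}(M)\le M^{d+1}F_{\rm mp}(1)\le M^{d+1}F^*. \tag{2}$$

A *directed metric* is a map $\delta:V\times V\to\mathbb R_+$ that vanishes on the diagonal and satisfies $\delta(u,v)\le\delta(u,w)+\delta(w,v)$.

**Definition 1.** An instance has *granularity at most $\eta$* if every directed metric $\delta$ satisfies

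$$\Lambda\sum_{(u,v)\in E}\delta(u,v)\le\eta\sum_k\lambda_k\,\delta(s_k,t_k). \tag{3}$$

This condition does not involve the latencies, and it can be checked by linear programming. The following bound uses the idea of routing through a random intermediate node [15]. Let $\lambda_{uv}$ be the total demand from $u$ to $v$, with the convention $\lambda_{uu}=\infty$.

**Lemma 1.** *Let $T=\min_{(u,v)\in E}\sum_{w\in V}\min(\lambda_{uw},\lambda_{wv})$. If $T>0$, the granularity is at most $\Lambda\Delta/T$. In particular, it is at most $\Delta/n$ for uniform traffic.*

*Proof.* For a link $(u,v)$, multiply the triangle inequality through $w$ by $\min(\lambda_{uw},\lambda_{wv})$ and sum over $w$. This gives

$$T\delta(u,v)\le\sum_{w\ne u}\lambda_{uw}\delta(u,w)+\sum_{w\ne v}\lambda_{wv}\delta(w,v).$$

Now sum over the links. The term $\lambda_{st}\delta(s,t)$ appears once for each link leaving $s$ and once for each link entering $t$, hence at most $\Delta$ times. For uniform traffic, $\Lambda=1$ and $T=n$. □

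**Example 1.** Suppose that each ordered pair has one flow, with positive demands drawn independently from a fixed distribution of finite variance. Hoeffding's inequality for the variables $\min(1,\lambda_{uw},\lambda_{wv})$, $w\notin\{u,v\}$, and a union bound over all pairs $(u,v)$ give $T=\Omega(n)$ with probability tending to 1. Moreover, $\Pr(\Lambda>\varepsilon n)\le n^2\Pr(\lambda_1>\varepsilon n)\to0$ for every $\varepsilon>0$. The granularity therefore tends to 0 in probability, simultaneously for all networks with a given degree bound. For bounded demands it is $O(\Delta/n)$ with probability tending to 1.

## 3 Best-response algorithm

Let $y_e^{-k}$ be the load of link $e$ without flow $k$. In the algorithm of [3], the delay of flow $k$ on a path $\pi$ and its penalty add up to

$$c_k(\pi,\boldsymbol\pi_{-k})=\sum_{e\in\pi}\left[C_e(y_e^{-k}+\lambda_k)-C_e(y_e^{-k})\right].$$

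The flows take turns. A flow that can lower $c_k$ moves to a path minimizing it, which is found by a shortest-path computation. Since $F-c_k$ does not depend on $\pi_k$, the move lowers $F$ by exactly

$$\Gamma_k(\boldsymbol\pi)=c_k(\boldsymbol\pi)-\min_\pi c_k(\pi,\boldsymbol\pi_{-k}).$$

We set $\Gamma=\sum_k\Gamma_k$. The algorithm stops at an *equilibrium*, that is, a routing with $\Gamma(\boldsymbol\pi)=0$. The *standard* best-response algorithm omits the penalty, so that each flow minimizes only its own delay.

We denote by $\rho_d(\eta)$ the supremum of $F(\boldsymbol\pi)/F^*$ over the equilibria of all instances with latencies of degree $d$, granularity at most $\eta$ and $F^*>0$.

## 4 Properties of the algorithm on instances of small granularity

Section 4.1 bounds the cost of an arbitrary routing in terms of $\Gamma$, and Section 4.2 gives the matching lower bounds. Sections 4.3 and 4.4 derive two further consequences of the upper-bound argument. Throughout, $\psi\ge1$ is the solution of $\psi\ln\psi=d\eta$.

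### 4.1 Performance guarantees for polynomial latencies

Our main result compares a routing with the optimum for a slightly larger traffic, in the manner of the bicriteria bound of Roughgarden and Tardos [14].

**Theorem 1.** *Assume that the latencies have degree $d$ and that the granularity is at most $\eta$. Let $M=\min\{1+d\eta,\ \psi+2\eta\}$. Then every routing satisfies*

$$F(\boldsymbol\pi)\le F_{\rm mp}(M)+\Gamma(\boldsymbol\pi). \tag{4}$$

*In particular, every equilibrium satisfies $F(\boldsymbol\pi)\le M^{d+1}F_{\rm mp}(1)\le M^{d+1}F^*$.*

For the proof, we choose the unit of traffic so that $\Lambda=1$. This changes neither the granularity nor the degree.

Consider a convex non-decreasing cost $C:\mathbb R_+\to[0,\infty]$ with $C(0)=0$, and a load $y$ with $C(y+1)<\infty$. Define

$$g=C(y+1)-C(y),\qquad r=\frac{C(y)-C(y-\min(1,y))}{\min(1,y)},\qquad L(x)=C(x)-C(y)+yr,$$

with $r=0$ if $y=0$. Convexity gives $r\le g$ and $C(y)\le yr$, so $L\ge0$. We call a pair $\alpha>0$, $\gamma\ge0$ *admissible* for $(C,y)$ if

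$$L(x)\ge g\,(\alpha x-\gamma)\qquad\text{for all }x\ge0. \tag{5}$$

As in a smoothness argument [13], we will sum (5) over the links. The difficulty is the error term $\gamma\sum_e g_e$, which can be arbitrarily large compared with $F$. We therefore first replace $g_e$ by the distance between the two ends of $e$, which (3) controls.

**Lemma 2.** *Assume that the granularity is at most $\eta$, and that $(\alpha,\gamma)$ is admissible for every link at its load in $\boldsymbol\pi$. Then (4) holds with $M=(1+\gamma\eta)/\alpha$.*

*Proof.* Let $\delta$ be the shortest-path distance for the link lengths $g_e$. Set $D=\sum_k\lambda_k\delta(s_k,t_k)$, and set $\mu_e=\delta(u,v)$ for $e=(u,v)$. Then $0\le\mu_e\le g_e$, and (3) gives

$$\sum_e\mu_e\le\eta D. \tag{6}$$

If $e\in\pi_k$, then $\lambda_k\le\min(1,y_e)$, so by convexity $e$ contributes at least $\lambda_kr_e$ to $c_k(\boldsymbol\pi)$. Again by convexity, any link $e$ contributes at most $\lambda_kg_e$ to the cost of any path of flow $k$. Hence $c_k(\boldsymbol\pi)\le\lambda_k\delta(s_k,t_k)+\Gamma_k(\boldsymbol\pi)$, and

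$$\sum_ey_er_e\le\sum_kc_k(\boldsymbol\pi)\le D+\Gamma(\boldsymbol\pi). \tag{7}$$

Let $(x_e)$ be the loads of a multi-path routing of the demands $M\lambda_k$. By the triangle inequality, each path from $s_k$ to $t_k$ has $\mu$-length at least $\delta(s_k,t_k)$. Therefore

$$\sum_e\mu_ex_e\ge MD. \tag{8}$$

Since $L_e\ge0$ and $0\le\mu_e\le g_e$, inequality (5) implies $L_e(x_e)\ge\mu_e(\alpha x_e-\gamma)$. Summing over the links and using (6)–(8), we get

$$\sum_eC_e(x_e)-F(\boldsymbol\pi)+D+\Gamma(\boldsymbol\pi)\ \ge\ \alpha MD-\gamma\eta D=D.$$

Minimizing over $(x_e)$ proves the claim. □

**Lemma 3.** *For a latency of degree $d$ and any load $y\geq 0$, the following pairs are admissible:*

*(a) $\alpha=1$ and $\gamma=d$;*

*(b) $\alpha=(1+s)e^{-s}$ and $\gamma=\alpha+(d+1)e^{-s}$, for any $s\ge0$.*

*Proof.* See Appendix A. □

*Proof of Theorem 1.* Lemmas 2 and 3(a) give (4) with $M=1+d\eta$. Lemma 3(b) with $s=\ln\psi$ gives (4) with

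$$M=\eta+\frac{\psi+(d+1)\eta}{1+\ln\psi}=\eta+\psi+\frac{\eta}{1+\ln\psi}\le\psi+2\eta,$$

where we used $d\eta=\psi\ln\psi$. The statement about equilibria follows from (2). □

Since equilibria exist, the theorem also bounds the cost of forbidding splitting: $F^*\le M^{d+1}F_{\rm mp}(1)$.

### 4.2 Tightness of the guarantees

Both of our lower bounds use uniform traffic and share the same structure. Given integers $q$ and $z$, the *core* is a directed cycle of $qz$ nodes with zero latencies. The remaining nodes are *hubs*. Each hub has one zero-latency link from the core, and $q$ *exit links* to distinct core nodes.

Flows that start in the core are routed at zero cost, so they have no reason to move. Each hub sends $qz$ flows to the core, which amounts to $z$ flows per exit link. In this subsection we write

$$p=d+1,\qquad g(y)=(y+1)^p-y^p,\qquad r(y)=y^p-(y-1)^p.$$

**Proposition 2.** *For $0<\eta\le1$, we have $\rho_d(\eta)\ge1+d(d+1)\eta/(1+\eta)$. This holds even for uniform traffic on planar networks with $\Delta/n\le\eta$.*

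*Proof.* Let $z\ge2$, and take two hubs $a$ and $b$ attached to disjoint arcs of the core. Their exit links have latency $x^d$. Add the links $(a,b)$ and $(b,a)$, with constant latency

$$\kappa=g(z)-r(z)\ge d(d+1)z^{d-1}.$$

The network is planar, with $n=qz+2$ and $\Delta=q+3$.

Route the two flows between the hubs on the direct links. Send the flows from $a$ to the core through $b$, with $z$ of them on each exit link of $b$. Symmetrically, send the flows from $b$ to the core through $a$.

A flow from a hub to the core then pays $\kappa+r(z)=g(z)$. Any exit link other than its current one would cost it $g(z)$. Without using such a link, it can reach its current exit link only by paying $\kappa$. A flow between the hubs pays $\kappa\le g(z)$, and each of its alternatives contains an exit link. The routing is thus an equilibrium, of cost $2qz^p+2(qz+1)\kappa$.

If each hub uses its own exit links instead, the cost is $2qz^p+2\kappa$. Hence

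$$\frac{F(\boldsymbol\pi)}{F^*}\ge1+\frac{qz\kappa}{qz^p+\kappa}. \tag{9}$$

Take $z=\lfloor1/\eta\rfloor+1$ and let $q\to\infty$. Then $\Delta/n\to1/z<\eta$, so the granularity is eventually at most $\eta$ by Lemma 1. The right-hand side of (9) tends to $1+\kappa/z^d\ge1+d(d+1)/z$, and $1/z\ge\eta/(1+\eta)$. □

For fixed $d$ and $q$, letting $z\to\infty$ in (9) gives an excess of $(1+o(1))\,d(d+1)(\Delta-3)/n$. The rate $1/n$ is therefore also tight for bounded degrees.

The second construction compounds this loss over many levels. Layers with geometrically decreasing coefficients are a familiar device in price-of-anarchy lower bounds (see, e.g., [1, 3]). Here the construction must also accommodate all pairs and all paths.

**Proposition 3.** *For $0<\eta\le1$, we have $\rho_d(\eta)^{1/(d+1)}\ge(\psi-2\eta)/(1+\eta)$. This holds even for uniform traffic on networks with $\Delta/n\le\eta$.*

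*Proof.* Let $z=\lfloor1/\eta\rfloor+1$ and $y=\lfloor\psi/\eta\rfloor-1$, so that $z\le1/\eta+1$ and $y\geq\psi/\eta-2$. If $y\le z$, the claimed bound is at most 1 and there is nothing to prove. Otherwise it suffices to build instances whose ratios approach $(y/z)^p$.

Set $\theta=g(y)/r(y)$. Comparing the integrals of $(x+1)^d$ and $x^d$ over $[y-1,y]$ gives $\theta>(1+1/y)^d$. Consequently

$$\ln\theta>\frac d{y+1}\ge\frac{d\eta}{\psi}=\ln\psi\ge\ln\frac yz. \tag{10}$$

*The network.* Fix $J\ge1$ and arrange the hubs in levels $0,\dots,J$. The level sizes are

$$h_0=z^J,\qquad h_j=(y-z)\,y^{j-1}z^{J-j}\quad(1\le j\le J).$$

Let $P_j=\theta^{-j}g(y)$, which decreases with $j$. The exit links of level $j<J$ have latency $\theta^{-j}x^d$, and those of level $J$ have constant latency $P_J$. A hub of level $j$ also has a link to every other hub. Such a link has zero latency if it goes to a lower level, in which case we call it *descending*. Otherwise it has constant latency $P_j$.

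As $q\to\infty$ with $J$ fixed, we have $n=qz+O(1)$ and $\Delta=q+O(1)$. Thus $\Delta/n\le\eta$ for large $q$.

*The equilibrium.* Flows between hubs use the direct links. Each hub of level 0 sends its core-bound flows over its own exit links, $z$ per link. For $j\ge1$, the core-bound flows of level $j$ descend to level $j-1$ and are spread evenly over its exit links. This adds $zh_j/h_{j-1}$ flows per link, which is $y-z$ for $j=1$ and $y$ for $j\ge2$. Every exit link of a level $j<J$ therefore carries exactly $y$ flows.

A core-bound flow of level $j\ge1$ pays $\theta^{-(j-1)}r(y)=P_j$, and one of level 0 pays $r(y)\le P_0$. A flow from level $j$ to another hub pays $0$ or $P_j$.

Consider a flow of level $j$ that pays a positive amount. Every path to its destination contains a non-descending link, and the first such link leaves a hub of some level $i\le j$. If it is the flow's current exit link, it costs what the flow already pays. Otherwise it costs $P_i\ge P_j$. The routing is therefore an equilibrium.

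*The ratio.* Let $A=\sum_{j<J}h_j\theta^{-j}\ge h_0$. The equilibrium costs $qy^pA+O(1)$. If every hub uses its own exit links for its core-bound flows, the cost is $q(z^pA+zh_JP_J)+O(1)$. Letting $q\to\infty$ gives

$$\rho_d(\eta)\ge\frac{y^p}{z^p+zh_JP_J/A}.$$

By (10), $h_JP_J/A\le g(y)\,\big(y/(z\theta)\big)^J$ tends to 0 as $J\to\infty$. □

Theorem 1 and Propositions 2 and 3 together prove (1), which has the following consequences.

**Corollary 4.** *Let $0<\eta\le1$. For fixed $d$, we have $\rho_d(\eta)=1+d(d+1)\eta+O(\eta^2)$. Uniformly in $d$, we have $\rho_d(\eta)^{1/(d+1)}=(1+O(\eta))\psi$. When $d$ and $\eta$ both vary, $\rho_d(\eta)\to1$ if and only if $d^2\eta\to0$.*

### 4.3 Speed of convergence

Because (4) holds for every routing, the algorithm need not be run to equilibrium. We consider the variant in which each update is made by a flow drawn independently and uniformly at random. The argument is the usual one for random best responses (cf. [7, 13]).

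**Proposition 5.** *Under the assumptions of Theorem 1, the routing after $t$ random updates satisfies*

$$\mathbb E\,F(\boldsymbol\pi^{(t)})\le F_{\rm mp}(M)+e^{-t/K}F(\boldsymbol\pi^{(0)}).$$

*If each flow starts on a path that would be cheapest were it alone in the network, then $t\ge K(d\ln K+\ln(1/\varepsilon))$ updates give expected cost at most $(M^{d+1}+\varepsilon)F^*$.*

*Proof.* Let $B=F_{\rm mp}(M)$. One update lowers $F$ by $\Gamma/K$ in expectation, and $\Gamma\ge F-B$ by (4). Hence $\mathbb E F(\boldsymbol\pi^{(t)})-B\le(1-1/K)^t(F(\boldsymbol\pi^{(0)})-B)$, which implies the first claim.

For every set $S$ of flows,

$$\sum_{k\in S}C_e(\lambda_k)\le C_e\Big(\sum_{k\in S}\lambda_k\Big)\le K^d\sum_{k\in S}C_e(\lambda_k).$$

The stated initial routing therefore costs at most $K^dF^*$, and the second claim follows from (2). □

### 4.4 M/M/1 latencies

Lemma 2 is not restricted to polynomials. Let $C_e(x)=x/(b_e-x)$ for $x<b_e$ and $C_e(x)=\infty$ otherwise, where $b_e$ is the capacity of link $e$. The guarantee below depends on the utilization of the equilibrium that is reached.

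**Proposition 6.** *Consider an instance with M/M/1 latencies and granularity at most $\eta$. Let $\boldsymbol\pi$ be an equilibrium in which every link satisfies $y_e+\Lambda<b_e$ and $y_e\le Ub_e$, where $U<1$. Then*

$$F(\boldsymbol\pi)\le F_{\rm mp}\Big(1+\frac{1+U}{1-U}\,\eta\Big).$$

*Proof.* Take $\Lambda=1$ and fix a link of capacity $b$. For all $x\ge0$ we have $C(x)-C(y)\ge g(x-y-1)$. This follows from monotonicity on $[y,y+1]$ and from convexity elsewhere. Hence $L(x)\ge g(x-1)-y(g-r)$.

For $y>0$ and $w=\min(1,y)$, a direct computation gives $r/g=(b-y-1)/(b-y+w)$. Therefore

$$y\Big(1-\frac rg\Big)=\frac{y(1+w)}{b-y+w}\le\frac{2U}{1-U}.$$

For $y=0$ the term $y(g-r)$ vanishes. In both cases the pair $\alpha=1$, $\gamma=(1+U)/(1-U)$ is admissible, and Lemma 2 applies. □

## 5 Comparison and scope of the guarantees

On general instances, the equilibria of the standard algorithm have a better worst-case ratio than those of the penalized one [3]. For uniform traffic on large networks of bounded degree, the order is reversed.

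To see this, embed Pigou's example (see [12]). Attach one hub to a core of $n-1$ nodes, with two exit links of latencies $(x/(n-1))^d$ and $1$. Then $\Delta=4$, and sending all the flows of the hub over the first link is an equilibrium of the standard algorithm. Its ratio tends to $\big(1-d(d+1)^{-(d+1)/d}\big)^{-1}$ as $n\to\infty$, whereas the penalized ratio tends to 1. Table 1 gives some values.

**Table 1:** Approximation ratios. The last three columns concern uniform traffic with all in- and out-degrees at most 4.

| $d$ | Penalized, general [3] | Best general factor [8] | Standard, $n\to\infty$ | Penalized, $n=100$ | Penalized, $n=1000$ |
|---|---|---|---|---|---|
| 1 | 5.83 | 2 | ≥ 1.33 | ≤ 1.17 | ≤ 1.02 |
| 2 | 56.95 | 5 | ≥ 1.62 | ≤ 1.57 | ≤ 1.05 |
| 3 | 780.28 | 15 | ≥ 1.89 | ≤ 2.37 | ≤ 1.14 |

The next three remarks show that the assumptions cannot simply be dropped, even for uniform traffic.

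**Remark 1.** The maximum degree cannot be replaced by the average degree. With $z=2$, the planar network of Proposition 2 has $2n$ links, yet the lower bound (9) tends to at least $1+d(d+1)/2$ as $n\to\infty$.

**Remark 2.** Arbitrary restrictions on the paths destroy the result. Start from any fixed instance of Proposition 2. Add many new nodes and a new zero-latency cycle through all the nodes, and forbid the original flows to use that cycle. The new flows cost nothing, so the ratio is unchanged while $\Delta/n\to0$. Inequality (4) still applies to a routing computed from candidate lists, provided that $\Gamma$ is evaluated over all paths.

**Remark 3.** Convexity alone is not enough. In the network of Proposition 2, take $q=1$ and $\kappa=2$, and give the exit links a piecewise linear cost with slope 1 up to $z$ and slope 3 beyond. The same routing is an equilibrium. Its ratio is at least $(6z+4)/(2z+4)$, which tends to 3.

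The experiments of [3] use either short candidate lists or a piecewise linear cost. They suggested our question, but in view of Remarks 2 and 3 they do not fall under the assumptions of our ratio bounds.

## 6 Conclusion

For polynomial latencies and unrestricted paths, the worst-case quality of the penalized best-response algorithm is controlled by a parameter of the topology and the traffic alone. For uniform traffic this parameter is at most $\Delta/n$. We determined the worst ratio to first order in the parameter for each fixed degree, and its $(d+1)$-th root up to a factor $1+O(\eta)$ for all degrees at once. On large networks of low degree with uniform traffic, every equilibrium is thus almost as good as the best multi-path routing, whatever the coefficients of the latencies. It remains open whether a natural rule for choosing a few candidate paths per flow preserves this property.

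## A Proof of Lemma 3

*Part (a).* For fixed $x$ and $y$, both $L(x)$ and $g$ are linear in $C$. It therefore suffices to prove $L(x)\ge g(x-j)$ for $C(x)=x^{j+1}$ with $0\le j\le d$. For $j=0$ we have $L(x)=x$ and $g=1$, so assume $j\ge1$ and put $m=j+1$.

Suppose first that $y\ge1$. For all $x\geq0$,

$$C(x)-C(y)\ge g(x-y)-\big(g-C'(y)\big).$$

For $x\ge y+1$ this follows from $C(x)-C(y)\ge g(x-y)$, and for $x\le y+1$ it follows from $C(x)-C(y)\ge C'(y)(x-y)$. Both cases use $C'(y)\le g$. It remains to check that

$$y(g-r)+g-C'(y)\le jg. \tag{11}$$

The binomial theorem gives

$$g=\sum_{i=1}^m\binom miy^{m-i},\qquad g-C'(y)=\sum_{i=2}^m\binom miy^{m-i},\qquad g-r=2\sum_{i\ge2\text{ even}}\binom miy^{m-i}.$$

The coefficient of $y^{m-i}$ on the left-hand side of (11) is therefore

- $2\binom m2=j\binom m1$ for $i=1$;
- $\binom mi$ for even $i\geq2$;
- $\binom mi\big(1+\frac{2(m-i)}{i+1}\big)\le(1+m-i)\binom mi$ for odd $i\ge3$.

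Each of these is at most $j\binom mi$, which proves (11).

If $y<1$, then $L(x)=C(x)$, exactly as for $y=1$, while $g$ is smaller than for $y=1$. Since $L\ge0$, the inequality follows from the case $y=1$.

*Part (b).* Let $p=d+1$. We first show that

$$r\ge e^{-p/y}g\qquad\text{for }y>0. \tag{12}$$

Put $\sigma=1+1/y$, and note that $y/\sigma=y^2/(y+1)\ge y-\min(1,y)$. Comparing monomial by monomial, we get

$$g=C(\sigma y)-C(y)\le\sigma^p\big(C(y)-C(y/\sigma)\big)\le\sigma^p\min(1,y)\,r\le e^{p/y}r.$$

Next, convexity of the exponential gives $e^{-p/v}\ge e^{-s}(1+s-p/v)$, that is,

$$ve^{-p/v}\ge\alpha v-pe^{-s}\qquad\text{for }v>0. \tag{13}$$

With $t=x-1$, the inequality to be proved reads $L(x)\ge g(\alpha t-pe^{-s})$. It is trivial for $t\le0$, so let $t>0$.

Suppose that $y\le t$. Then $x\ge y+1$, and since $\alpha\le1$,

$$C(x)-C(y)\ge g(x-y)\ge g\alpha(t-y).$$

By (12) and (13) we also have $yr\ge g(\alpha y-pe^{-s})$, and this holds trivially when $y=0$. Adding the two inequalities gives the claim.

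Suppose finally that $y>t$. Then $C(y)-C(x)\le(y-t)r$. Indeed, this is clear if $x\ge y$. Otherwise $0<t<y-1$, and convexity gives $C(y)-C(x)\le C(y)-C(t)\le(y-t)r$. Using (12) and (13) once more, we obtain

$$L(x)\ge tr\ge g\,te^{-p/y}\ge g\,te^{-p/t}\ge g(\alpha t-pe^{-s}).\qquad\square$$
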